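# The Optimal Sampling Budget in the Sparse Stochastic Block Model is Attainable but Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adaptive sampling and clustering in the sparse Stochastic Block Model (SBM) when a constant fraction $\epsilon$ of the nodes may be mis-classified. For a vanishing fraction, Yun and Proutière showed that the optimal budget is given by a linear program. For constant $\epsilon$, we prove that every SBM with positive, distinguishable rates has a threshold budget, and that a linear-time algorithm succeeds at any budget above it. We then prove that this threshold is uncomputable. From rational SBM parameters it can be approximated within any factor above $2$, but no program approximates it within a factor below $4/3$. The optimal error exponent at a given budget cannot be approximated within any constant factor. The proof starts from the undecidability of subgroup tests, amplifies its gap by a parallel repetition theorem for edge densities, and encodes the result in an SBM.

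## 1 Introduction

In the SBM [10], each of $n$ nodes independently receives a hidden label in $[K]$ with law $\boldsymbol\alpha$. In the adaptive version of the model, a learner selects $T$ pairs of nodes one after the other, with repetitions allowed. A pair with labels $i,j$ returns a fresh Bernoulli variable of mean $p_{ij}$. The learner then estimates the labels, and errors are counted up to a permutation of $[K]$.

Yun and Proutière [19] determined the budget needed to mis-classify only $s=o(n)$ nodes with high probability (w.h.p.):
$$T\sim \frac{n\log(n/s)}{2D(\boldsymbol p,\boldsymbol\alpha)}. \tag{1}$$
Here $D$ is the value of a linear program built from KL divergences. They set aside the sparse regime, where a constant fraction of errors is unavoidable, because an explicit answer seemed out of reach. We treat that regime and show that no general formula exists there.

Throughout, $\boldsymbol p=\rho\boldsymbol a$ with $\rho=\rho_n\to0$, the usual choice being $\rho=1/n$. The symmetric matrix $\boldsymbol a$ has positive entries and distinct rows, and $\boldsymbol\alpha$ is positive. Both are fixed and known to the learner. The budget is $T=\lfloor\tau n/\rho\rfloor$ for a constant $\tau$. We call $\boldsymbol a$ *separated* if $a_{ik}\ne a_{jk}$ for all $k$ and all $i\neq j$. Separated models satisfy assumptions (A1) and (A2) of [19].

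**Main results.** For every model and every $\epsilon\in(0,1)$, we identify a threshold $\tau^\star(\epsilon)$ with the following properties.

1. If $\tau<\tau^\star(\epsilon)$, no algorithm mis-classifies at most $\epsilon n$ nodes w.h.p. If $\tau>\tau^\star(\epsilon)$, an algorithm does so in time $O(T)$.
2. For any fixed rational $\epsilon$, no program approximates $\tau^\star(\epsilon)$ within a factor $r<4/3$ on all rational separated models. Every factor $r>2$ is achievable.
3. Let $\epsilon^\star(\tau)=\inf\{\epsilon:\tau^\star(\epsilon)<\tau\}$ be the optimal fraction of errors. No program approximates $\log(1/\epsilon^\star(\tau))$ within any constant factor.

The last quantity is the analogue of the exponent $\log(n/s)$ in (1). The last two statements put no limit on running time. They exclude every general variational formula or fixed-point characterization that can be evaluated with guaranteed precision.

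**Gains through double use of samples.** A simple strategy identifies one reference node per cluster, and then classifies each node separately against these references. Its budget $\tau_1(\epsilon)$ is computable. It wastes one endpoint of every sample, and we show that
$$\tau_1(\epsilon)/2\le\tau^\star(\epsilon)\le\tau_1(\epsilon). \tag{2}$$
The factor $2$ in (1) reflects that a sample can serve both of its endpoints when errors vanish. At constant error, a group of mis-classified nodes can confirm one another. Whether this happens depends on the short cycles of the sampling graph, and this is the source of the uncomputability.

**Deriving the impossibility result.** We build models in which almost all nodes are normal, and each node must pass $\Delta$ tests to be certified as such. A test between two unknown nodes serves both, unless they carry matching defects. Defects match precisely along the graphs of a prescribed finite family. To halve the budget, the learner must therefore sample along a nearly $\Delta$-regular graph avoiding this family. We show that it is undecidable whether a $\Delta$-regular such graph exists or all such graphs have average degree at most $\delta\Delta$.

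**An optimal sampling strategy.** The algorithm finds references, cuts the network into blocks of constant size, and runs a precomputed decision rule on each block. Repeated adaptive sampling thus leaves no gap between the statistical and polynomial-time thresholds of any fixed model. The required block size, however, has no computable bound in terms of the parameters.

## 2 Related Work

Without adaptive sampling, the optimal constant error is known for two symmetric clusters. It is given by a scalar fixed point for large degrees [6], and by a recursion on trees for bounded degrees [14, 17]. With more clusters, a computational gap is conjectured [5].

With adaptive sampling, [18] gave conditions for a vanishing fraction of errors and [19] obtained the rate (1). These are the closest works to ours. More recent results concern vanishing failure probability [16], or exact recovery from neighborhood queries [1]. Classifying nodes against a small clustered set is a standard device [13, 18], and the single-node problem is Chernoff's sequential design problem [4]. We know of no earlier characterization of the optimal adaptive budget at constant error.

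Undecidability is known for partially observed control [12], channels with memory [7], and inequalities between graph densities [9]. In our problem the hidden labels are independent and never change. The one deep result we use is the undecidability of subgroup tests, proved by Bowen, Chapman, Lubotzky and Vidick [2] and Bowen, Chapman and Vidick [3], building on $\mathrm{MIP}^*=\mathrm{RE}$ [11]. Our amplification borrows the idea of spreading an entropy deficit over many coordinates from Raz [15]. It also uses a local version of the common part of Gács and Körner [8].

## 3 Fundamental Limits

The threshold is defined through a finite problem. At scale $\rho$, each sample has *cost* $\rho$.

**Definition 1** ($B$*-procedures*). *A $B$-procedure at scale $\rho$ is given $B$ nodes with independent hidden labels of law $\boldsymbol\alpha$, and one reference node of each known label. It samples pairs adaptively, may randomize, and eventually labels the $B$ nodes. Its cost is its expected total cost divided by $B$. Its error is the expected fraction of wrong labels, with no permutation allowed. Let $\tau_B^\rho(\epsilon)$ be the infimum of the cost over procedures with error at most $\epsilon$.*

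The *basic classifier* samples a node $\lceil t/\rho\rceil$ times against each reference. It divides each empirical mean by $\rho$, rounds it to the nearest entry of $\boldsymbol a$, and returns the matching row if there is one. By Chebyshev's inequality, a suitable $t$ gives error at most $\gamma$ under every label, at cost at most $C_1/\gamma$. The constant $C_1$, and $C_0,\rho_0$ below, depend only on $\boldsymbol a$ and are computable from it. The next two lemmas are proved in Appendix C.

**Lemma 1.** *Let $\rho'\le\rho\le\rho_0$. Using the references, a sample at scale $\rho$ can be simulated exactly at scale $\rho'$, with expected cost at most $(1+C_0\sqrt\rho)\rho$ and worst-case cost at most $C_0$. The limit $\tau_B=\lim_{\rho\to0}\tau_B^\rho$ exists, and*
$$\tau_B^\rho\le\tau_B\le(1+C_0\sqrt\rho)\,\tau_B^\rho. \tag{3}$$

We define
$$\tau^\star(\epsilon)=\inf_{B\ge1}\tau_B(\epsilon).$$

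**Lemma 2.** *The functions $\tau_B$ and $\tau^\star$ are continuous on $(0,1)$. Given $B$ and rational $(\boldsymbol a,\boldsymbol\alpha,\epsilon)$, one can compute $\tau_B(\epsilon)$ to any precision. Moreover, $\tau_1(\epsilon)=0$ if and only if $\epsilon\ge1-\max_i\alpha_i$.*

**Theorem 1.** *If an algorithm with budget $\lfloor\tau n/\rho_n\rfloor$ mis-classifies at most $\epsilon n$ nodes w.h.p., then $\tau\ge\tau^\star(\epsilon)$. In addition, (2) holds.*

Section 4 shows that this bound is attained. Our main result is that it cannot be evaluated.

**Theorem 2.** *Fix $1\le r<4/3$ and an integer $m\ge1$. No program, given rational $(\boldsymbol a,\boldsymbol\alpha,\epsilon,\tau)$ with $\boldsymbol a$ separated, distinguishes*
$$\text{(i)}\quad\tau^\star(\epsilon^m)<\tau\qquad\text{from}\qquad\text{(ii)}\quad\tau^\star(\epsilon)>r\tau,$$
*even under the promise that one of them holds.*

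To approximate $x$ within a factor $r$ means to output a number in $[x,rx]$.

**Corollary 1.** *On rational separated models:*

*(a) For every fixed rational $\epsilon\in(0,1)$, $\tau^\star(\epsilon)$ can be approximated within every factor above $2$, and within no factor below $4/3$.*

*(b) The exponent $\log(1/\epsilon^\star(\tau))$ cannot be approximated within any constant factor.*

*(c) For $r<4/3$, no program finds a block size $B$ with $\tau_B(\epsilon)\le r\tau^\star(\epsilon)$.*

Theorem 1 is proved in Appendix A, and Theorem 2 and the corollary in Appendix B. The ratio $4/3$ arises as follows. When a suitable regular graph exists, two nodes share one test, at cost $1/2$ each. When none exists, a planting argument shows that almost no test can be shared in this way. The next best arrangement lets three nodes share two tests, at cost $2/3$ each.

## 4 The Block Sampling Algorithm

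### 4.1 Algorithm and its optimality

A *table* is a $B$-procedure that draws at most $N$ samples. It is a mixture of finitely many decision trees, so the cheapest table with a given error solves a linear program.

---
**Algorithm 1** Block Sampling$(\boldsymbol a,\boldsymbol\alpha,\epsilon,\tau)$

**1. Choosing a table.** Enumerate integers $B,N$ and rationals $\rho_1\le\rho_0$, $\epsilon'<\epsilon$. Stop upon finding a table at scale $\rho_1$ with error at most $\epsilon'$ and cost below $\tau/(1+C_0\sqrt{\rho_1})$.

**2. Finding references.** Take $n_0=\lceil\log n\rceil$ nodes and sample each of their pairs $\lceil n_0^3/\rho\rceil$ times. Round the empirical rates to entries of $\boldsymbol a$. Group two nodes together if their rates to all the other $n_0-2$ nodes agree. Label the groups so that the rates match $\boldsymbol a$ and the frequencies are within $n_0^{-1/3}$ of $\boldsymbol\alpha$. Keep one node per group.

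**3. Classifying the blocks.** Cut the remaining nodes into blocks of size $B$. Run the table on each block, simulating its samples by Lemma 1, and stop if the budget runs out. Label any remaining nodes arbitrarily.

---

**Theorem 3.** *If $\tau>\tau^\star(\epsilon)$, Algorithm 1 mis-classifies at most $\epsilon n$ nodes w.h.p. It uses $O(T)$ arithmetic operations and coin flips.*

The implied constant depends on $(\boldsymbol a,\boldsymbol\alpha,\epsilon,\tau)$. Rational parameters are needed only to make the search in Step 1 effective.

### 4.2 The steps of the algorithm and their analysis

#### 4.2.1 Choosing a table

By continuity, $\tau_B(\epsilon-2\gamma)<\tau$ for some $B$ and some $\gamma>0$. By (3), for small $\rho_1$ there is a procedure with error at most $\epsilon-2\gamma$ and cost below $\tau/(1+C_0\sqrt{\rho_1})$. By Markov's inequality, stopping it after a large number $N$ of samples adds at most $\gamma$ to its error. Hence the search ends, in a time independent of $n$.

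#### 4.2.2 Finding references

This step uses $O(n_0^5/\rho)=o(T)$ samples. By Chebyshev's inequality, w.h.p. all rounded rates are correct and the label frequencies are within $n_0^{-1/3}$ of $\boldsymbol\alpha$. Each label then occurs at least three times. Since the rows of $\boldsymbol a$ are distinct, the groups are the true clusters, and the true labeling is admissible.

Any other admissible labeling differs from it by a permutation that preserves $\boldsymbol a$ and changes each $\alpha_i$ by at most $2n_0^{-1/3}$. For large $n$, this permutation preserves $\boldsymbol\alpha$. Applying it to all labels changes neither the model nor the loss, so we may treat the references as correct.

#### 4.2.3 Classifying the blocks

Ignoring the budget, the runs on different blocks are independent and identically distributed. Each has total cost at most $NC_0$. Per node, the mean cost is bounded by a constant below $\tau$, and the mean error by $\epsilon'<\epsilon$. By Chebyshev's inequality, w.h.p. the budget suffices and at most $\epsilon n$ nodes are mis-classified.

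The probabilities used in the simulation are computed once from binomial laws, in $O(1/\rho)$ operations. The remaining work is linear in $n$ and in the number of samples. This proves Theorem 3. ∎

## 5 Conclusion

At constant error, adaptive sampling in the SBM has a threshold that is attained in linear time but cannot be computed. The restriction to $s=o(n)$ in [19] therefore cannot be removed from a formula covering all SBMs.

Our hard models have many clusters, some very small, and their number grows with the encoded Turing machine. An explicit answer may still exist for particular models, such as two symmetric clusters. We also leave open where in $[4/3,2]$ approximation becomes possible.

## References

[1] S. Basu, M. Mukherjee, L. Oettershagen, S. Thejaswi. Query-limited community recovery in stochastic block models. arXiv:2606.02055.

[2] L. Bowen, M. Chapman, A. Lubotzky, T. Vidick. The Aldous–Lyons conjecture I: Subgroup tests. arXiv:2408.00110.

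[3] L. Bowen, M. Chapman, T. Vidick. The Aldous–Lyons conjecture II: Undecidability. arXiv:2501.00173.

[4] H. Chernoff. Sequential design of experiments. *Ann. Math. Statist.*, 1959.

[5] A. Decelle, F. Krzakala, C. Moore, L. Zdeborová. Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E*, 2011.

[6] Y. Deshpande, E. Abbe, A. Montanari. Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference*, 2017.

[7] D. Elkouss, D. Pérez-García. Memory effects can make the transmission capability of a communication channel uncomputable. *Nature Commun.*, 2018.

[8] P. Gács, J. Körner. Common information is far less than mutual information. *Probl. Control Inf. Theory*, 1973.

[9] H. Hatami, S. Norine. Undecidability of linear inequalities in graph homomorphism densities. *J. Amer. Math. Soc.*, 2011.

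[10] P. Holland, K. Laskey, S. Leinhardt. Stochastic blockmodels: First steps. *Social Networks*, 1983.

[11] Z. Ji, A. Natarajan, T. Vidick, J. Wright, H. Yuen. MIP\*=RE. arXiv:2001.04383.

[12] O. Madani, S. Hanks, A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artif. Intell.*, 2003.

[13] A. Mazumdar, B. Saha. Clustering with noisy queries. *NeurIPS*, 2017.

[14] E. Mossel, J. Neeman, A. Sly. Belief propagation, robust reconstruction and optimal recovery of block models. *Ann. Appl. Probab.*, 2016.

[15] R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.

[16] R. Teo, P. N. Karthik, R. K. Vinayak, V. Tan. Almost asymptotically optimal active clustering through pairwise observations. arXiv:2602.05690.

[17] Q. Yu, Y. Polyanskiy. Ising model on locally tree-like graphs: Uniqueness of solutions to cavity equations. *IEEE Trans. Inf. Theory*, 2024.

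[18] S.-Y. Yun, A. Proutière. Community detection via random and adaptive sampling. *COLT*, 2014.

[19] S.-Y. Yun, A. Proutière. Optimal sampling and clustering in the stochastic block model. *NeurIPS*, 2019.

# Supplementary Material

## A Proof of Theorem 1

**The necessary condition.** We turn the algorithm into an $n$-procedure. After running it, draw $J$ nodes uniformly with replacement and apply the basic classifier with error $\gamma$ to each. Permute the output labels to maximize agreement on these nodes.

Condition on the true labels and the output. For each permutation, the empirical agreement has mean within $\gamma$ of the true agreement, and variance at most $1/J$. For a large constant $J$, the largest deviation over the $K!$ permutations thus has mean at most $2\gamma$.

The resulting procedure has error at most $\epsilon+4\gamma+o(1)$ and cost at most $\tau+o(1)$. By (3), $\tau\ge\tau^\star(\epsilon+5\gamma)$. Let $\gamma\to0$ and use Lemma 2.

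**Proof of (2).** The upper bound holds by definition. For the lower bound, take a $B$-procedure and a single unknown node. Place the node at a uniformly random position, draw the other $B-1$ labels privately, and run the procedure.

A sample involving the unknown node is drawn against the appropriate reference. All other samples are simulated for free. Each sample involves at most two positions, and the position is independent of the run. We obtain a $1$-procedure with the same error and at most twice the cost. ∎

## B Proof of Theorem 2

### B.1 Rules

**Definition 2.** *A rule consists of:*

- *a finite set $\mathcal C$ of colors, each either left or right;*
- *a set of $\Delta$ ports, and a port $\phi(c,c')=\phi(c',c)$ for each pair of colors on opposite sides, with every $\phi(c,\cdot)$ onto;*
- *a finite family $\mathcal F$ of connected colored graphs, each with at least one edge.*

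*A colored graph is a nonempty finite simple graph with vertex colors in $\mathcal C$, whose edges join opposite sides and have distinct ports at each vertex. It is legal if it contains no member of $\mathcal F$ as a colored subgraph, induced or not. Its density is $2|E|/(\Delta|V|)$.*

**Proposition 1.** *From a Turing machine $M$ and a rational $\delta\in(0,1)$, one can compute a rule and a bound $L$ on the number of vertices of its forbidden graphs, such that:*

- *if $M$ halts, some legal graph has density $1$, and any two of its vertices within distance $L$ have different colors;*
- *otherwise, every legal graph has density at most $\delta$.*

We use the following result, which is [3, Theorem 1.1] combined with the reduction in [2, Section 7]. We have merged the challenges of the subgroup test into one.

**Theorem (Bowen, Chapman, Lubotzky, Vidick).** *From $M$ one can compute a finite set $\Sigma$, a finite subset $\Omega$ of the free group on $\Sigma$, a family $\mathcal A\subset2^\Omega$ and a rational $\lambda>0$ with the following property. In an action of the free group, call a point rejected if the set of elements of $\Omega$ fixing it is not in $\mathcal A$. If $M$ halts, some action on a nonempty finite set has no rejected point. Otherwise, every such action has at least a fraction $\lambda$ of rejected points.*

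### B.2 A rule with a small gap

Choose $d\ge2$ with $(d-1)^2\ge|\Sigma|$. The colors are the vertices of $K_{d,d}$, with each side indexed by $\mathbb Z_d$, and $\phi(x,y)=x+y$. The colored graphs of density $1$ are exactly the finite covers of $K_{d,d}$.

Fix a color $o$. The fundamental group of $K_{d,d}$ at $o$ is free of rank $(d-1)^2$, and we identify $\Sigma$ with part of a basis. Each cover gives an action of the free group on its vertices of color $o$, and every finite action arises in this way.

We may assume $\Omega\neq\emptyset$. Represent each element of $\Omega$ by a closed walk from $o$ of length between $1$ and $R$. Forbid every colored graph that consists of the lifts of all these walks from one vertex, and in which the set of walks with closed lifts is not in $\mathcal A$. If $M$ halts, some cover is legal.

Suppose that $M$ does not halt, and let $G$ be legal with $N$ vertices and density $1-\gamma$. It has $\gamma dN$ unused vertex-port pairs. The edges between two opposite color classes form a matching, so any two classes differ in size by at most $2\gamma dN$.

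Add at most $4\gamma d^2N$ vertices to equalize the classes, and complete the matchings to obtain a cover. The new edges touch at most $5\gamma d^2N$ vertices. Since $G$ is legal, every rejected point is within distance $R$ of one of them. Thus $\lambda N/(2d)\le5\gamma d^2N\,d^{R+1}$. Every legal graph therefore has density at most $1-\gamma_0$, where
$$\gamma_0=\lambda/(10d^{R+4}).$$

We call this the *old rule*. Let $\ell\ge3$ bound the number of vertices of its forbidden graphs.

### B.3 Amplifying the gap: proof of Proposition 1

Put $\Lambda=2\log(2/\delta)$. Choose $k$ so that $\theta=4\Lambda/k$ satisfies
$$\theta/\log2+\sqrt{2\theta}<\gamma_0. \tag{4}$$
Set $\Delta=d^k$, $r_j=3(\ell\Delta)^j$ and $L=r_{k+1}$.

**The new rule.** A *named color* is an old color together with a name in $[d^{L+1}]$. A new color is a $k$-tuple of named colors on a common side. Ports are computed coordinatewise and lie in $\mathbb Z_d^k$.

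For a graph $F$ with new colors, define its $i$-th *projection* as follows. Its vertices are the distinct named colors occurring in coordinate $i$, and its edges are the images of the edges of $F$. We forbid every connected $F$ with at most $L$ vertices, unless its vertices have distinct colors and all its projections are legal colored graphs for the old rule.

**If $M$ halts.** Let $G_0$ be legal of density $1$ for the old rule. Name its vertices greedily so that vertices within distance $L$ have distinct names. Take all $k$-tuples of vertices on a common side, and join two tuples when they are adjacent in every coordinate.

This graph has density $1$, and its colors are distinct within distance $L$. Each projection of a connected subgraph with at most $L$ vertices is isomorphic to a subgraph of $G_0$. The graph is therefore legal.

**If $M$ does not halt.** Suppose that $G$ is legal for the new rule, with $N$ vertices and density above $\delta$. We construct a legal graph for the old rule with density above $1-\gamma_0$, contradicting B.2.

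*Step 1: classes of edges.* For an edge with left endpoint $u$ and right endpoint $v$, write $u_i,v_i$ for their named colors in coordinate $i$. For $I\subset[k]$, its *$I$-signature* lists $v_i$ for $i\in I$ and $u_i$ for $i\notin I$.

For $0\le j\le k$, link two edges if they have the same $I$-signature and lie in a common connected subgraph with at most $r_j$ vertices. The components of this relation are the *$(I,j)$-classes*. They become coarser as $j$ grows.

The edges of a class have distinct ports. Otherwise some set of at most $\Delta+1$ edges, connected by links, contains two edges $e\ne e'$ with the same port. This set lies in a connected subgraph with at most $\Delta r_j\le L$ vertices. In each projection of that subgraph, $e$ and $e'$ share an endpoint and a port, so their images coincide. Their endpoints thus have the same colors, which forces $e=e'$.

In particular, each class has at most $\Delta$ edges and lies in a connected subgraph with at most $\Delta r_j$ vertices.

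*Step 2: choosing a coordinate and a scale.* Draw a uniform edge, with left endpoint $U$, right endpoint $V$, port $S\in\mathbb Z_d^k$ and class $W=W_{I,j}$.

Two edges with the same $(U,S_I)$ have the same $I$-signature, by legality of the three-vertex path they form. So $W$ is a function of $(U,S_I)$, and likewise of $(V,S_{I^c})$. Both $(U,S)$ and $(V,S)$ determine the edge, whose entropy is at least $\log(\delta\Delta N/2)$. Hence
$$
\begin{aligned}
H(S\mid W)&=H(S_I\mid W)+H(S_{I^c}\mid W,S_I)\\
&\ge H(S_I\mid V,S_{I^c})+H(S_{I^c}\mid U,S_I)\\
&\ge k\log d-\Lambda .
\end{aligned}
$$
By Step 1, $H(S\mid W)$ is also the entropy of the edge given $W$, and it is at most $k\log d$. Subadditivity and telescoping give
$$\sum_{i=1}^k\big(\log d-H(S_i\mid W_{I,j})\big)\le\Lambda,\qquad \sum_{j=0}^{k-1}H(W_{I,j}\mid W_{I,j+1})\le\Lambda .$$

Average over $I$, $i$ and $j<k$, pairing sets that differ only in $i$. We find $i$, $j<k$ and $I\not\ni i$ such that, with $I'=I\cup\{i\}$,
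$$\sum_{J\in\{I,I'\}}\Big(\log d-H(S_i\mid W_{J,j})+H(W_{J,j}\mid W_{J,j+1})\Big)\le\theta. \tag{5}$$

*Step 3: a legal graph for the old rule.* Let $w(X)$ be the fraction of edges lying in a set $X$. Call a $(J,j)$-class *dominant* if it holds more than half of the $(J,j+1)$-class containing it.

Define $G'$ as follows. Its left vertices are the dominant $(I,j)$-classes, and its right vertices are the dominant $(I',j)$-classes. Two classes on opposite sides are adjacent when they intersect. Each class gets the named color in coordinate $i$ of its signature.

Take a connected subgraph $F'$ of $G'$ with at most $\ell$ vertices. Its classes lie in a connected subgraph $F$ of $G$ with at most $\ell\Delta r_j=r_{j+1}$ vertices, and their signatures agree outside coordinate $i$. If two of them have the same named color, they have the same side and signature, so they lie in one class at level $j+1$. Both are dominant, so they are equal.

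Thus $F'$ embeds in the $i$-th projection of $F$, which is legal. Since $\ell\ge3$, the ports at each vertex of $G'$ are distinct. Hence every nonempty subgraph of $G'$ is legal for the old rule.

*Step 4: a dense subgraph.* A class that is not dominant has conditional probability at most $1/2$ given its class at level $j+1$. So (5) gives
$$\sum_{XY\in E(G')}w(X\cap Y)\ge1-\theta/\log2 .$$

On $X\cap Y$, the variable $S_i$ equals the port of $XY$, and the ports at $X$ are distinct. Pinsker's inequality and (5) therefore give
$$\sum_{XY\in E(G')}\Big(w(X\cap Y)-\frac{w(X)}d\Big)_+\le\sum_{X,s}\Big(\mathbb P(W_{I,j}=X,S_i=s)-\frac{w(X)}d\Big)_+\le\sqrt{\theta/2}.$$
The same bound holds with $w(Y)$ in place of $w(X)$. By (4),
$$\sum_{XY\in E(G')}\min\{w(X),w(Y)\}>d(1-\gamma_0).$$

Let $G'_z$ be induced by the classes of weight above $z$. The left side above equals $\int_0^1|E(G'_z)|\,dz$, while $\int_0^1|V(G'_z)|\,dz\le2$. So some $G'_z$ has density above $1-\gamma_0$, the required contradiction. ∎

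### B.4 The SBM of a rule

Fix $\delta<1/2$ with $1/\delta$ an integer, the rule of Proposition 1, and a positive rational probability vector $\mu$ on $\mathcal C$. For a small rational $\eta$, put
$$\epsilon=\eta^{L+1},\qquad\xi=\epsilon^{m+1},\qquad t=\log(1/\xi).$$
All constants in $O(\cdot)$ below are computable from the rule, $\delta$, $\mu$ and $m$. Hence a sufficiently small $\eta$ can be computed without knowing whether $M$ halts.

**Clusters.** With probability $\xi^2$, a node is a *probe* $\hat c$, with $c$ uniform in $\mathcal C$. Otherwise it has a color $c\sim\mu$ and one of these states:

- *blocked at $s$*, with probability $\eta$ for each port $s$;
- $(F,x)$, with probability $\eta$ for each $F\in\mathcal F$ and each vertex $x$ of $F$ of color $c$;
- *normal*, with the remaining probability $1-O(\eta)$.

The clusters are the probe types and the color-state pairs.

**Rates.** Consider two non-probes on opposite sides, whose colors have port $s$. The first *rejects* the second in two cases:

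- it is blocked at $s$;
- it has state $(F,x)$, the graph $F$ has an edge $xy$ of port $s$, and the second node is not in state $(F,y)$.

For such clusters $i,j$, put $b_{ij}=1$ if neither rejects the other. Put $b_{ij}=|\mathcal C|/\delta$ between the probe $\hat c$ and each cluster of color $c$. All other $b_{ij}$ are zero. Numbering the clusters $1,\dots,K$, set
$$a_{ij}=b_{ij}+\xi_{ij},\qquad \xi_{ij}=\frac{\xi(i+j)}{2K}\in[\xi/K,\xi].$$
Since $\boldsymbol b$ is integral and $\xi<1$, the matrix $\boldsymbol a$ is positive and separated.

A non-probe cluster is determined by the zero pattern of its row of $\boldsymbol b$. The probes determine its color. Within a color, $(F,x)$ is the only state not rejected by $(F,y)$, for a neighbor $y$ of $x$. The normal clusters distinguish the remaining states.

### B.5 A legal graph of density one gives a cheap procedure

**Lemma 3.** *Let $G$ be legal of density $1$, with distinct colors within distance $L$. Suppose its color frequencies $\nu$ satisfy $\mu\ge(1-\delta)\nu$. For small $\eta$, $\tau^\star(\epsilon^m)\le(\frac12+3\delta)\Delta$.*

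*Proof.* To *test* a pair, sample it until a $1$ appears or $\lceil t/\rho\rceil$ samples have been drawn. The test passes if a $1$ appears. If $b_{ij}\ge1$, it has mean cost at most $1$ and fails with probability at most $\xi$. If $b_{ij}=0$, it costs at most $t+1$ and passes with probability at most $\xi(t+1)$. The $B$-procedure has three stages.

*Reading colors.* For each node, cycle through the reference probes until a $1$ appears, and record that probe's color. The mean cost is at most $\delta$ for a non-probe and $K/\xi$ for a probe, hence at most $\delta+O(\xi)$ overall.

Call a node *misread* if it is a probe or gets the wrong color. Conditionally on all recorded colors, each node is misread with probability $O(\xi)$, and is not normal with probability $O(\eta)$.

*Testing.* Using the recorded colors, pack the nodes into disjoint copies of $G$. For large $B$, the expected fraction left over is at most $2\delta$. Only this choice of $B$ depends on the size of $G$.

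Test every edge of every copy. Test each leftover node on each port against a normal reference. This makes at most $(\frac12+\delta)\Delta$ tests per node on average, each of mean cost at most $1+O(\eta t)$.

*Deciding.* Declare $u$ normal, with its recorded color, if all tests of all nodes within distance $L$ of $u$ in its copy pass. For a leftover node, use only its own tests. Otherwise, test $u$ against every reference and read its cluster from the zero pattern. This fallback has probability $O(\eta)$ and cost $O(t)$.

The cost per node is at most $\delta+(\frac12+\delta)\Delta+O(\eta t)$, which is at most $(\frac12+3\delta)\Delta$ for small $\eta$.

We now bound the error at a node $u$. With probability $1-O(\xi t)$, no node within distance $L+1$ of $u$ is misread, and every test used for $u$ correctly indicates whether $b_{ij}>0$. On this event, an error requires that $u$ is declared normal although it is not.

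A blocked node fails a test, and so does a leftover node in a state $(F,x)$. So suppose that $u$ lies in a copy of $G$ and has state $(F,x)$. All nearby tests pass. Hence each node in a state $(F,y)$ within distance $L$ of $u$ has a neighbor in state $(F,z)$, for every edge $yz$ of $F$.

Grow a connected set from $u$ by adding such neighbors one at a time. No state repeats among its first $L+1$ nodes, since their colors are distinct. The growth therefore stops with exactly one node for each vertex of $F$. These nodes carry a copy of $F$, contradicting the legality of $G$. The error is thus $O(\xi t)\le\epsilon^m$. ∎

### B.6 Without dense legal graphs, every procedure is expensive

**Lemma 4.** *If every legal graph has density at most $\delta$, then for small $\eta$, $\tau^\star(\epsilon)\ge\frac23(1-2\delta)\Delta$.*

*Proof.* Take a $B$-procedure at a small scale $\rho$, with error at most $\epsilon$ and cost $\tau\le\Delta$.

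**Generating the observations.** We generate each sample through the following disjoint cases.

- With probability $\rho\xi$, it is an *inspection*, and returns $1$ with probability $\xi_{ij}/\xi$.
- If the endpoints are non-probes on opposite sides, then with probability $\rho$ it is a *check*, and returns $b_{ij}$.
- For other pairs, it returns $1$ with an additional probability $\rho b_{ij}$, which does not depend on the states.
- Otherwise it returns $0$.

This gives the correct law. The expected number of checks is at most $\tau B$, and that of inspected nodes is at most $2\xi\tau B$.

Let $\zeta$ collect all randomness except the states, including the colors and the probe types. The run is a function of $\zeta$ and the states, and the states are independent given $\zeta$.

**Exposed nodes.** A *slot* is a node-port pair, where the node may be a reference. The *slot graph* joins $(u,s)$ and $(v,s)$ whenever a pair $uv$ of port $s$ was checked.

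One of the $B$ nodes is *quiet* if it is normal and never inspected. A pair of quiet nodes is *exclusive* if it gives an isolated edge of the slot graph. A quiet node is *exposed* if one of its slots is isolated, or if it lies in a copy of some $F\in\mathcal F$ made of exclusive pairs.

**Change of measure.** Fix $\zeta$ and a node $u$. We modify each state configuration in which $u$ is exposed, using a fixed rule to make any choices. If $(u,s)$ is isolated, make $u$ blocked at $s$. Otherwise choose an exclusive copy of some $F$ through $u$, and give the state $(F,x)$ to the node playing the role of $x$, for each $x$.

We claim that the run does not change. By induction on time, it suffices to show that each sample of the original run keeps its outcome. No modified node is inspected, so only checks matter.

In the blocked case, $u$ is never checked on port $s$, and other nodes treat normal and blocked nodes alike.

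In the second case, checks along edges of the copy return $1$ both before and after the change. Consider any other check, of port $s$, involving a node given the state $(F,x)$. By exclusivity, $x$ has no edge of port $s$ in $F$. So this node rejects nobody on port $s$, and no state asks for $(F,x)$ on port $s$. The node behaves as a normal one in this check, which proves the claim.

The modification is injective. The new state of $u$ shows which case occurred. In the second case it gives $F$ and $x$, and the copy is recovered by following the ports of $F$ in the unchanged slot graph.

The modified configuration is at least $\eta^L$ times as likely as the original, and $u$ is mis-classified in at least one of the two. Therefore
$$\mathbb P(u\text{ is exposed})\le(1+\eta^{-L})\,\mathbb P(u\text{ is mis-classified}).$$
The expected number of exposed nodes is thus at most $2\eta^{-L}\epsilon B=2\eta B$. The set $V_0$ of quiet, unexposed nodes satisfies $\mathbb E|V_0|\ge(1-O(\eta))B$.

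**Counting checks.** The exclusive pairs inside $V_0$ form a legal graph, so they occupy at most $\delta\Delta|V_0|$ slots. No slot of $V_0$ is isolated. Every other slot of $V_0$ therefore lies in one of two kinds of component of the slot graph:

- a single edge with only one slot of $V_0$;
- a component with $h\ge3$ slots, and hence at least $h-1\ge2h/3$ edges.

Each edge needs its own check, so
$$\tau B\ge\tfrac23(1-\delta)\Delta\,\mathbb E|V_0|\ge\tfrac23(1-2\delta)\Delta B .$$
This bound is uniform in $B$ and $\rho$, which proves the lemma. ∎

### B.7 End of the proof

Choose $\delta$ with $\frac23(1-2\delta)>r(\frac12+4\delta)$. Given $M$, compute the rule of Proposition 1 and put $\tau=(\frac12+4\delta)\Delta$.

Let $\mu$ range over the finitely many probability vectors whose entries are positive multiples of $\delta/|\mathcal C|$. For every probability vector $\nu$, one of them satisfies $\mu\ge(1-\delta)\nu$: raise each entry of $(1-\delta)\nu$ to the next multiple, and add the remaining mass to any entry. For each $\mu$, compute the instance of B.4.

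If $M$ halts, some instance satisfies (i) by Lemma 3. Otherwise, all instances satisfy (ii) by Lemma 4. A program distinguishing the two cases would answer (ii) on all these instances exactly when $M$ does not halt. Running it in parallel with $M$ would decide the halting problem. ∎

### B.8 Proof of Corollary 1

**(a)** Factors above $2$ follow from (2) and Lemma 2. For the negative statement, call the fixed target error $\bar\epsilon$, and use the construction above with $m=2$.

Split each cluster according to an independent *tag*. The tag is $0$ with probability $\beta=1-\bar\epsilon+\epsilon^2$, and otherwise uniform over $\lceil1/(1-\bar\epsilon)\rceil$ other values. No tag has probability above $\beta$. Let $\boldsymbol b$ ignore the tags, and define $\xi_{ij}$ on the new clusters. The proofs of Lemmas 3 and 4 apply unchanged to the error $e$ on untagged labels.

The procedure of Lemma 3, always guessing tag $0$, has error at most $1-\beta+\epsilon^2=\bar\epsilon$. Conversely, changing the tag of a node that is never inspected does not change the run. So a procedure with cost at most $\Delta$ and error at most $\bar\epsilon$ satisfies
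$$1-\bar\epsilon\le\beta(1-e)+2\xi\Delta .$$
This gives $e\le(\epsilon^2+2\xi\Delta)/\beta\le\epsilon$ for small $\eta$, and Lemma 4 applies. The argument of B.7 now applies to $\tau^\star(\bar\epsilon)$.

**(b)** In case (i) of Theorem 2, $\epsilon^\star(\tau)\le\epsilon^m$. In case (ii), $\epsilon^\star(\tau)\ge\epsilon$. The integer $m$ is arbitrary.

**(c)** Such a block size, together with Lemma 2, would contradict (a). ∎

## C Proof of Lemmas

Write $\bar a=\max_{i,j}a_{ij}$.

### C.1 Proof of Lemma 1

Put $q=2\bar a\rho^{3/2}$. With probability $1-q$, return the maximum of $N$ samples at scale $\rho'$, or $0$ if $N=0$. Here $N$ is an unbiased random rounding of $(1-\sqrt\rho)\rho/\rho'$. Since $N\rho'\le2\rho$, this bit has mean
$$f_{ij}=(1-\sqrt\rho)\rho a_{ij}+O(\rho^2).$$

With probability $q$, return instead a bit of mean
$$g_{ij}=\frac{\rho a_{ij}-(1-q)f_{ij}}q=\frac{a_{ij}}{2\bar a}+O(\sqrt\rho).$$
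The overall mean is then exactly $\rho a_{ij}$. For small $\rho_0$, we have $g_{ij}\in[c,1-c]$ with $c=\min_{i,j}a_{ij}/(4\bar a)$.

To generate the second bit, apply the basic classifier with error $c/2$ to each endpoint that is not a reference. Let $Q$ be the stochastic matrix from true label pairs to estimated pairs. Then $\|Q-\mathrm{Id}\|_{\infty\to\infty}\le2c$. Since $Q$ fixes constants, $h=Q^{-1}g$ satisfies
$$\|h-\tfrac12\|_\infty\le\frac{1/2-c}{1-2c}=\frac12 .$$
Return $1$ with the probability that $h$ assigns to the estimated pair. This bit has mean $Qh=g$.

The expected cost is at most $\rho+4qC_1/c$, and the worst-case cost is at most $\max\{2\rho,4C_1/c\}$. This proves the simulation claim, and gives $\tau_B^{\rho'}\le(1+C_0\sqrt\rho)\tau_B^\rho$.

In the other direction, simulate a sample at scale $\rho'$ by drawing one at scale $\rho$ with probability $\rho'/\rho$, and returning $0$ otherwise. This preserves the expected cost, so $\tau_B^\rho\le\tau_B^{\rho'}$. The limit therefore exists and satisfies (3). ∎

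### C.2 Proof of Lemma 2

**Continuity.** Let $0<\gamma\le\epsilon/2$, and take a procedure with error at most $\epsilon+\gamma$. With probability $2\gamma/\epsilon$, replace it by the basic classifier with error $\epsilon/2$. The mixture has error at most $\epsilon$, so
$$0\le\tau_B^\rho(\epsilon)-\tau_B^\rho(\epsilon+\gamma)\le4C_1\gamma/\epsilon^2. \tag{6}$$
This bound is uniform in $B$ and $\rho$, and passes to $\tau_B$ and $\tau^\star$.

**Computability.** It suffices to consider procedures of cost at most $C_1/\epsilon$. Stopping one after $N\ge BC_1/(\epsilon\rho\gamma)$ samples adds at most $\gamma$ to its error. So the cheapest table with $N$ samples and error at most $\epsilon+\gamma$ has cost between $\tau_B^\rho(\epsilon+\gamma)$ and $\tau_B^\rho(\epsilon)$. For rational $\rho$ and $\gamma$, this cost is the value of a rational linear program. By (3) and (6), it approximates $\tau_B(\epsilon)$ to any prescribed precision.

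**Positivity.** If $\epsilon\ge1-\max_i\alpha_i$, guessing suffices. Conversely, a $1$-procedure of cost $\tau$ observes a $1$ with probability at most $\bar a\tau$. Its output on an all-zero sequence of answers is independent of the label. It is therefore correct with probability at most $\max_i\alpha_i+\bar a\tau$, and $\tau_1(\epsilon)\ge(1-\max_i\alpha_i-\epsilon)/\bar a$. ∎
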